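\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bz}{\boldsymbol\zeta}
\newcommand{\bT}{\boldsymbol\Theta}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\Str}{\cS_{\rm tr}}
\newcommand{\Scal}{\cS_{\rm cal}}
\newcommand{\op}{{\rm op}}
\newcommand{\Err}{\mathtt{Err}}
\newcommand{\Gap}{\mathtt{Gap}}
\newcommand{\Exc}{\mathtt{Exc}}
\newcommand{\Cov}{\mathtt{AvgCov}}
\newcommand{\tot}{\operatorname{sum}}
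\renewcommand{\hat}{\widehat}

\title{Conformalized matrix completion\\ with coverage on every submatrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformalized matrix completion attaches prediction intervals to the missing entries of an arbitrary matrix. Its guarantee concerns the expected coverage over the whole matrix, and it loses the total variation distance between the true and the estimated sampling weights. We calibrate the same scores sequentially, so that the matrix of calibration errors stays small in operator norm. This gives two-sided bounds on the realized coverage of all submatrices at once, including submatrices chosen after seeing the data, with an interval score close to that of the best common threshold in hindsight. The total variation distance is replaced by a spectral quantity, which can be small even when no weights are estimated. Consider a $d\times d$ matrix with sampling probabilities bounded away from $0$ and $1$, under a sampling model of effective rank $k\ge1$. The overall coverage error is then $O(k/d)$, whereas the total variation bound cannot improve on $\sqrt{k/d}$. The error over all submatrices is $O(k/d+d^{-1/2})$. For coverage error plus excess score, both rates are minimax optimal, without logarithmic factors, for every profile of singular values.
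\end{abstract}

\section{Introduction}

A completed matrix is rarely used as a whole. A recommender shows a set of items to a set of users, and a panel study looks at some units over some periods. These sets are often chosen after the data have been examined. Prediction intervals for the missing entries should remain reliable on such submatrices.

\citet{gui} introduced conformalized matrix completion (\texttt{cmc}), which needs no model for the matrix. Their main result, Theorem~3.2, states that the expected fraction of covered missing entries is at least $1-\alpha-\EE[\Delta]$. Here $\Delta$ is the total variation distance between the true and the estimated conformal weights. For a $d\times d$ matrix, they bound $\EE[\Delta]$ by $O(\sqrt{\log d/d})$ under logistic missingness and by $O(d^{-1/4})$ under low-rank missingness with a general link.

This guarantee has two limitations. First, it says nothing about any proper submatrix. Indeed \texttt{cmc} uses one threshold for all entries, so if every score in the top half of the matrix is below every score in the bottom half, then one half has coverage $0$ or $1$. Second, the error in the weights enters the bound at first order. We therefore ask:
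\begin{center}
\emph{with an arbitrary matrix and unknown sampling probabilities, how accurately can informative intervals cover all submatrices at the same time?}
\end{center}

\subsection{Conformal prediction with unknown weights and for many groups}

Weighted conformal prediction is due to \citet{tibs}, and its total variation bound for estimated weights to \citet{lei}. For matrices, \citet{liang} construct joint regions for a small random group of entries in one column, with exact validity for known weights. \citet{shao} and \citet{lunde} assume that the array is exchangeable; the latter prove asymptotic validity with estimated graphon weights. For i.i.d.\ data, \citet{pour} finds the limit law of the realized coverage under parametrically estimated weights, and \citet{yang} obtain a second-order error when the conditional law of the scores can also be learned. \citet{laan} and \citet{gu} improve on product-of-errors bounds in i.i.d.\ semiparametric estimation. To our knowledge, no earlier result gives simultaneous coverage of the submatrices of a fixed matrix under unknown sampling.

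Our construction draws on several existing ideas. Coverage over overlapping groups is studied by \citet{bastani} and \citet{gibbs}. The principle that residuals orthogonal to a class of functions protect against every weight function in that class appears in \citet{kim} and \citet{gibbs}. Our threshold rule is an instance of defensive forecasting \citep{vovk,perdomo}; \citet{noarov} use a root rule of the same affine form. Averaging a potential over a simulated future comes from online learning \citep{rakhlin}. \citet{wang} use the operator norm to choose balancing weights for point estimation in matrix completion.

\subsection{Main contributions}
\begin{enumerate}
\item We give a calibration method whose realized coverage is controlled from both sides on all submatrices, and whose intervals satisfy an oracle inequality for the interval score (Theorem~\ref{thm:main}). The result holds for every matrix, every base estimator and all nonzero sampling probabilities.
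\item We replace $\Delta$ by a quantity that combines the entrywise $\ell_1$ norm with the nuclear norm. This improves the coverage rate polynomially in both examples of \citet{gui} (Theorem~\ref{thm:rate}). No estimator of the weights can give these rates through their theorem (Proposition~\ref{prop:delta}).
\item We prove lower bounds for every profile of singular values of the sampling model (Theorem~\ref{thm:lower}). They match the upper bounds when a constant fraction of the entries is observed. The method does not need to know the profile.
\end{enumerate}

\section{Problem setup}\label{sec:setup}

We work in the model of \citet{gui}. Let $\m M\in\RR^{d_1\times d_2}$ be deterministic, with $2\le d_1\le d_2$ and $N=d_1d_2$. Each location $e=(i,j)$ belongs to the observed set $\cS$ independently with probability $p_e>0$. Let $\bar p\le1$ be a known upper bound on the $p_e$; the choice $\bar p=1$ is always allowed. Write $h_e=(1-p_e)/p_e$ and $\m H=(h_e)$.

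Each observed location is assigned independently to $\Str$ with probability $q\in(0,1)$, and otherwise to $\Scal$. From the training entries, arbitrary algorithms produce a completion $\hat{\m M}$, scales $\hat s_e>0$ and an estimate $\hat{\m H}$ of $\m H$. We write $\cT$ for the training data together with everything fitted from them. The scores are $R_e=|M_e-\hat M_e|/\hat s_e$. If $\Cov$ is the fraction of covered entries in $\cS^c$, the guarantee for \texttt{cmc} is
\begin{equation}\label{eq:old}
\EE[\Cov]\ge1-\alpha-\EE[\Delta].
\end{equation}
Here $\Delta$ is the total variation distance between the probability vectors proportional to $h$ and to $\hat h$ on $\Scal\cup\{e_*\}$, with $e_*$ uniform on $\cS^c$.

We allow the threshold to vary across entries. Fix an increasing bijection $T:[0,R_{\max}]\to[0,1]$, where $R_{\max}$ is a known bound on all scores, and put $U_e=T(R_e)$. One can always take $R_{\max}=\infty$ and $T(r)=r/(1+r)$. A level $u_e\in(0,1]$ defines the interval
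\begin{equation}\label{eq:interval}
\hat C(e)=\hat M_e\pm T^{-1}(u_e)\,\hat s_e ,
\end{equation}
and $u_e=0$ defines $\hat C(e)=\varnothing$. Set
\[
x_e=\mathbf 1\{M_e\in\hat C(e)\}-(1-\alpha),\qquad
\Err(I,J)=\Big|\sum_{e\in\cS^c\cap(I\times J)}x_e\Big|.
\]
Thus $\Err(I,J)$ is the number of missing entries in $I\times J$ times the distance of their coverage rate from $1-\alpha$. We summarize these errors by
\[
\Gap=\frac{\Err([d_1],[d_2])}{N},\qquad \Gap_\square=\max_{I,J}\frac{\Err(I,J)}N .
\]

Coverage alone could be obtained by choosing at random between $\RR$ and $\varnothing$, so we also measure the quality of the intervals. For real levels $\m u=(u_e)$, define
\[
L(\m u)=\sum_{e\in\cS^c}\ell(u_e,U_e),\qquad \ell(u,U)=\alpha u+(U-u)_+ .
\]
This is a proper loss for the $(1-\alpha)$-quantile. For linear $T$, it is proportional to the interval score of \citet{gneiting} measured in units of $\hat s_e$. That score is the length of the interval plus $2/\alpha$ times the distance by which it misses. The excess score is
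\[
\Exc=\frac1N\Big(L(\m u)-\min_{v\in[0,1]}L(v\m 1)\Big)_+ .
\]
The benchmark is the best common threshold chosen with knowledge of the missing entries. Its score is at most that of \texttt{cmc}, even with the true weights.

\textbf{Notation.} We write $\circ$ for the entrywise product, $\m 1$ for the all-ones matrix, and $\tot(\m A)=\sum_eA_e$. The operator, nuclear, Frobenius and largest-entry norms are $\|\cdot\|_\op$, $\|\cdot\|_*$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$. The max norm $\|\m V\|_{\max}$ is the least $\gamma$ such that $\m V=\m F\m G^\top$ with all rows of $\m F,\m G$ of squared length at most $\gamma$. Finally,
\[
\|\m A\|_\diamond=\|\m A\|_\op+d_1^{-1/2}|\tot(\m A)|.
\]

\section{Balanced conformalized matrix completion}

Our method, \texttt{bcmc}, visits the locations $e_1,\dots,e_n$ outside $\Str$ in lexicographic order. We abbreviate the subscript $e_t$ to $t$, and set $Y_e=\mathbf 1\{e\in\Scal\}$. At step $t$ the method chooses $u_t$ without using $Y_t$. It then records the observable vector
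\[
z_t=Y_tx_t\,(1,u_t)\in\RR^2 .
\]

Let $\m K=\hat{\m H}/\|\hat{\m H}\|_\infty$, with $\m K=0$ if $\hat{\m H}=0$. Let $\m D$ be any matrix computed from the training data with $\|\m D\|_\infty\le1$; the default is $\m D=\m 1$. Define the seminorm
\[
\cN(\m X)=\|\m K\circ\m X\|_\diamond+\|\m D\circ\m X\|_\op .
\]
For any $z_1,\dots,z_n\in\RR^2$, let $\m X,\m X'$ be the matrices that vanish on $\Str$ and satisfy $(X_{e_t},X'_{e_t})=z_t$. The potential to be kept small is the convex function
\[
\Phi(z_1,\dots,z_n)=\cN(\m X)+\cN(\m X').
\]
Future steps are simulated by independent vectors $\xi_t$, equal to each of the four points $(\pm8,\pm8)$ with probability $\bar p/4$ and to $0$ otherwise.

\begin{algorithm}[ht]
\caption{Balanced conformalized matrix completion (\texttt{bcmc})}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $\alpha,q\in(0,1)$, the bound $\bar p$, the transform $T$ and the observed entries.
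\State Split $\cS$, and compute $\hat{\m M},\hat{\m s},\hat{\m H},\m D$ from the training entries.
\For{$t=1,\dots,n$}
\State Draw $N^2$ fresh copies of $(\xi_{t+1},\dots,\xi_n)$. For each copy, compute by a fixed measurable rule a subgradient at $z=0$ of
\[z\mapsto\Phi(z_1,\dots,z_{t-1},z,\xi_{t+1},\dots,\xi_n).\]
\State Let $\hat\gamma_t=(g_0,g_1)$ be the average of these subgradients, and set
\[
u_t=\begin{cases}0,&g_0\ge0,\\ 1,&g_0<0\text{ and }g_0+g_1\le0,\\ -g_0/g_1,&\text{otherwise}.\end{cases}
\]
\State Set $z_t=x_t(1,u_t)$ if $e_t\in\Scal$, and $z_t=0$ otherwise.
\EndFor
\State \textbf{Output}: the intervals \eqref{eq:interval} for $e\in\cS^c$.
\end{algorithmic}
\end{algorithm}

Each subgradient requires the leading singular vectors of four matrices. The loop therefore uses at most $4N^3$ such computations.

\subsection{Balance in place of weighted exchangeability}

Given $\cT$, all scores are fixed, and the $Y_e$ for $e\notin\Str$ are independent Bernoulli variables with means
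\[
\pi_e=\frac{(1-q)p_e}{1-qp_e}\le\bar p,\qquad\text{so that}\qquad \frac1{\pi_e}=1+\frac{h_e}{1-q}.
\]
For $e\notin\Str$ put $E_e=(1-Y_e)x_e$ and $\zeta_e=(1-Y_e/\pi_e)x_e$. Put also $E'_e=u_eE_e$ and $\zeta'_e=u_e\zeta_e$, and let all four matrices vanish on $\Str$. Then $\m E$ holds the coverage errors on the missing entries, and
\begin{equation}\label{eq:identity}
\m E=\frac{\m H\circ\m X}{1-q}+\bz,\qquad \m E'=\frac{\m H\circ\m X'}{1-q}+\bz'.
\end{equation}
Since $u_t$ is chosen without using $Y_t$, the entries of $\bz$ and $\bz'$ are martingale differences.

\subsubsection{Intuition: odds of rank one}

Suppose that $\m H$ is bounded and has rank one, and that $\m D=\m 1$. The sum of $\m H\circ\m X$ over $I\times J$ is then a bilinear form in $\m X$, of size $O(\sqrt{|I||J|}\,\|\m X\|_\op)$. The matrix $\m X$ is observed. Keeping its operator norm small therefore protects every submatrix against every such $\m H$, with no need to estimate $\m H$. The matrix $\m X'$ plays the same role for the score.

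\subsubsection{The balancing lemma}

The algorithm makes both matrices as small as matrices of independent noise, whatever the scores are. Let $b_0=1+\|\m H\|_\infty/(1-q)$.

\begin{lemma}\label{lem:balance}
For a universal constant $C$, the random variable
\[
\Lambda=\cN(\m X)+\cN(\m X')+b_0^{-1}\big(\|\bz\|_\diamond+\|\bz'\|_\diamond\big)
\]
satisfies $\EE[\Lambda\mid\cT]\le C\big(\sqrt{\bar p\,d_2}+\sqrt{\log d_2}\big)$.
\end{lemma}

\subsection{Theoretical guarantee}

We measure the error in the odds on a submatrix by
\begin{equation}\label{eq:Gamma}
\Gamma(I,J)=\frac1{1-q}\,\inf_{\m B\in\RR^{d_1\times d_2}}\Big\{\Lambda\|\m B\|_*+\sum_{e\in\Scal\cap(I\times J)}\big|h_e-\hat h_e-D_eB_e\big|\Big\}.
\end{equation}
Write $\Gamma=\Gamma([d_1],[d_2])$, so that $\Gamma(I,J)\le\Gamma$. Let $b=1+\max\{\|\m H\|_\infty,\|\hat{\m H}\|_\infty\}/(1-q)$.

\begin{theorem}\label{thm:main}
Let $\m M$, the probabilities $p_e\in(0,\bar p]$ and the training algorithms be arbitrary. With $\Lambda$ as in Lemma~\ref{lem:balance}, every run of Algorithm~\ref{alg} satisfies the following.
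\begin{itemize}
\item[(a)] For all $I\subseteq[d_1]$ and $J\subseteq[d_2]$,
\[\Err(I,J)\le\Gamma(I,J)+b\Lambda\sqrt{|I||J|}.\]
\item[(b)] On the whole matrix,
\[|\cS^c|\cdot\big|\Cov-(1-\alpha)\big|\le\Gamma+b\Lambda\sqrt{d_1}.\]
\item[(c)] For all $v\in[0,1]$ and $\m V\in\RR^{d_1\times d_2}$,
\[L(\m u)-L(v\m 1+\m V)\le\big(2+\|\m V\|_{\max}\big)\Gamma+b\Lambda\big(\sqrt{d_1}+\|\m V\|_*\big).\]
\end{itemize}
\end{theorem}

The bounds hold for every realization, so $I,J,v,\m V$ may depend on all the data, including the missing values.

To compare with \eqref{eq:old}, note that neither the algorithm nor $\Lambda$ changes when $\hat{\m H}$ is multiplied by a positive number. In the bounds we may therefore rescale $\hat{\m H}$, adjusting $b$, so that $\sum_{\Scal}\hat h_e=\sum_{\Scal}h_e$. Taking $\m B=0$ gives
\[
\Gamma\le2\Delta_{\rm cal}\sum_{e\in\Scal}\frac{h_e}{1-q},
\]
where $\Delta_{\rm cal}$ is $\Delta$ with the test location omitted. The sum has the same mean as $|\cS^c|$. Thus $\m B=0$ gives a realized, two-sided counterpart of \eqref{eq:old}, up to a factor $2$ and a sampling term. Other choices of $\m B$ give much smaller bounds, as shown below.

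Part (c) shows that the intervals also compete with thresholds that vary across rows and columns. For instance, suppose $\m M$ is random and independent of the sampling. Suppose also that, given $\cT$, the $U_e$ are independent, with densities at least $c$ on $[0,1]$ and $(1-\alpha)$-quantiles $v+V_e$. The left side of (c) then has mean at least $\frac c2\,\EE\sum_{e\in\cS^c}(u_e-v-V_e)^2$. So (c) bounds the distance from the ideal entrywise levels.

\subsection{Examples of sampling models}

\subsubsection{No estimate of the sampling probabilities}

Take $\hat{\m H}=0$ and $\m D=\m 1$, and let $\m B$ in \eqref{eq:Gamma} be the restriction of $\m H$ to $I\times J$. Its nuclear norm is at most $\|\m H\|_{\max}\sqrt{|I||J|}$, so
\[
\Err(I,J)\le\Big(1+\frac{2\|\m H\|_{\max}}{1-q}\Big)\Lambda\sqrt{|I||J|}\qquad\text{for all }I,J.
\]
In the logistic model $h_{ij}=e^{-\mu_i-\nu_j}$, we have $\|\m H\|_{\max}=\|\m H\|_\infty$. In the product model $p_{ij}=\mu_i\nu_j$, we have $\|\m H\|_{\max}\le\|\m H\|_\infty+2$. In both models, the same procedure matches, up to a constant, the bound that part (a) gives for known odds.

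\subsubsection{A general link with an arbitrary spectrum}

Suppose that
\begin{equation}\label{eq:model}
p_e=\rho\,\psi(A_e),\qquad\|\m A\|_\infty\le\tau,
\end{equation}
where $\rho\in(0,1]$, $\tau$ and $\psi:[-\tau,\tau]\to(0,1)$ are known, and $\psi$ is twice continuously differentiable with $\psi'>0$. No structure is imposed on $\m A$. With an affine $\psi$, the model contains every matrix of probabilities in $[c\rho,c'\rho]$, for given $0<c<c'<1$. Define the effective rank through the singular values of $\m A$:
\[
k(\m A)=\sum_{l=1}^{d_1}\min\Big\{1,\ \sigma_l(\m A)\sqrt{\rho/d_2}\Big\}.
\]

Let $\Psi$ be an antiderivative of $\psi$, and let $\widetilde Z_e=\mathbf 1\{e\in\Str\}/(q\rho)$. With $C_0$ the universal constant in \eqref{eq:bvh} below, set $\lambda=6C_0q^{-1}\sqrt{d_2/\rho}$ and solve the convex program
\begin{equation}\label{eq:Ahat}
\hat{\m A}\in\arg\min_{\|\m B\|_\infty\le\tau}\ \sum_e\big\{\Psi(B_e)-\widetilde Z_eB_e\big\}+\lambda\|\m B\|_* .
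\end{equation}
Run Algorithm~\ref{alg} with
\[
\bar p=\rho,\qquad\hat h_e=\frac1{\rho\psi(\hat A_e)}-1,\qquad D_e=\frac{(1/\psi)'(\hat A_e)}{\max|(1/\psi)'|}.
\]

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:model} and $\rho d_2\ge\log d_2$. For every $\m M$ and all algorithms for $\hat{\m M}$ and $\hat{\m s}$,
\begin{align}
\EE\big|\Cov-(1-\alpha)\big|+\EE[\Gap+\Exc]&\le C\Big(\frac{k(\m A)}{\rho d_1}+\frac1{\sqrt{\rho N}}\Big),\label{eq:rate1}\\
\EE[\Gap_\square+\Exc]&\le C\Big(\frac{k(\m A)}{\rho d_1}+\frac1{\sqrt{\rho d_1}}\Big),\label{eq:rate2}
\end{align}
where $C$ depends only on $q,\tau,\psi$.
\end{theorem}

The constant does not depend on $\alpha$. If the right side of \eqref{eq:rate1} is below $\alpha$, subtracting it from $\alpha$ in the algorithm gives $\EE[\Cov]\ge1-\alpha$.

Table~\ref{tab} uses $k(\m A)\le\operatorname{rank}(\m A)$ and $k(\m A)\le\|\m A\|_*\sqrt{\rho/d_2}$. Its first two rows are the examples of \citet{gui}; their proof for the second also covers the third. We require one more derivative of the link than they do.

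\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
& \texttt{cmc} & \texttt{bcmc} & \texttt{bcmc}\\
Sampling model & bound on $\EE[\Delta]$ & whole matrix & all submatrices\\
\midrule
$A_{ij}=\mu_i+\nu_j$, logistic link & $\sqrt{\log d_2/d_1}$ & $1/d_1$ & $d_1^{-1/2}$\\
$\operatorname{rank}(\m A)\le k$ & $(k/d_1)^{1/4}$ & $k/d_1$ & $k/d_1+d_1^{-1/2}$\\
$\|\m A\|_*\le\tau\sqrt{kN}$ & $(k/d_1)^{1/4}$ & $(k/d_1)^{1/2}$ & $(k/d_1)^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Orders of the coverage error for $\rho=1$ and $1\le k\le d_1$.}\label{tab}
\end{table}

\section{Lower bounds}

A better estimator of the weights cannot bring \eqref{eq:old} down to the rate \eqref{eq:rate1}.

\begin{proposition}\label{prop:delta}
Let $\rho=1$, $\m M=0$, and let $k\in[d_1]$. For every estimator $\hat{\m H}$ with positive entries, there is an $\m A$ as in \eqref{eq:model}, of rank at most $k$, for which $\EE[\Delta]\ge c\sqrt{k/d_1}$. Here $c>0$ depends only on $q,\tau,\psi$.
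\end{proposition}

We next consider all ways of calibrating a given base estimator. Take $\hat{\m M}=0$, $\hat s_e=1$, $\m M\in[0,1]^{d_1\times d_2}$ and $T(r)=r$. A \emph{procedure} is any possibly randomized map from the observed data to levels $u_e\in[0,1]$, $e\in\cS^c$. For $\theta_1\ge\dots\ge\theta_{d_1}\ge0$, possibly infinite, let
\[
\mathcal A_\theta=\{\m A:\|\m A\|_\infty\le\tau,\ \sigma_l(\m A)\le\theta_l\text{ for all }l\},\qquad k_\theta=\sum_l\min\big\{1,\theta_l\sqrt{\rho/d_2}\big\}.
\]

\begin{theorem}\label{thm:lower}
There are $c,C>0$, depending only on $\alpha,\tau,\psi$, such that the following holds when $\rho d_1\ge1$ and $d_2\ge C$. For every $\theta$ and every procedure,
\begin{align*}
\sup_{\m M,\ \m A\in\mathcal A_\theta}\EE[\Gap+\Exc]&\ge c\Big(\frac{k_\theta}{d_1}+\frac1{\sqrt{\rho N}}\Big),\\
\sup_{\m M,\ \m A\in\mathcal A_\theta}\EE[\Gap_\square+\Exc]&\ge c\Big(\frac{k_\theta}{d_1}+\frac1{\sqrt{\rho d_1}}\Big).
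\end{align*}
\end{theorem}

For fixed $\rho$, Theorems~\ref{thm:rate} and~\ref{thm:lower} determine both minimax risks up to constants for every $\theta$, and one method attains them all. The last two rows of Table~\ref{tab} are thus sharp: take $\theta_l=\infty$ for $l\le k$ and $\theta_l=0$ afterwards, or $\theta_l\equiv\tau\sqrt{kd_2/d_1}$. For $\rho\to0$, the rate \eqref{eq:rate2} remains sharp whenever $k_\theta=O(\sqrt{\rho d_1})$. In that range it equals the minimax rate under known uniform sampling, which is the case $\theta\equiv0$.

\section{Discussion}

Balancing the calibration errors in operator norm gives coverage on all submatrices and reduces the effect of errors in the weights. Appendix~\ref{app:small} extends the guarantee, at a higher computational cost, to submatrices whose sides exceed only a multiple of $\log d_2$.

The method has costs. Unlike \eqref{eq:old}, our bounds keep a sampling term when the weights are known; Theorem~\ref{thm:lower} shows that this term is unavoidable for realized coverage with a small excess score. Individual intervals can be empty or of maximal width, and their quality is controlled only in aggregate. The running time is polynomial but far above that of \texttt{cmc}, and we have not tested the method numerically. Finally, for $\rho\to0$ the effective-rank terms in our upper and lower bounds differ by a factor $\rho$. We leave this gap open.

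\appendix
\section{Proofs}

We use one result from random matrix theory. There is a universal $C_0$ such that, if $\m G$ has at most $r$ rows and at most $r$ columns, and independent centered entries with variances at most $v$ and absolute values at most $w$, then
\begin{equation}\label{eq:bvh}
\PP\big\{\|\m G\|_\op>C_0(\sqrt{vr}+w\sqrt t)\big\}\le2re^{-t}\qquad(t\ge0).
\end{equation}
This is Corollary~3.12 with Remark~3.13 of \citet{bvh}, applied to the symmetric dilation of $\m G$. The constants $c,C$ below may change from line to line.

\subsection{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

We first compare an adapted sequence with the independent sequence $\xi$.

\begin{lemma}\label{lem:compare}
Let $F:(\RR^2)^n\to\RR$ be convex and Lipschitz. Let $y_1,\dots,y_n\in[-1,1]^2$ be adapted to a filtration $(\cF_t)$, with $\EE[\|y_t\|_\infty\mid\cF_{t-1}]\le2\bar p$. Take $\xi_1,\dots,\xi_n$ independent of $\cF_n$, and put
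\[
\varphi_t(y)=\EE_\xi F(y_1,\dots,y_{t-1},y,\xi_{t+1},\dots,\xi_n).
\]
If $\gamma_t$ is an $\cF_{t-1}$-measurable subgradient of $\varphi_t$ at $0$, then
\[
\EE F(y_1,\dots,y_n)\le\EE F(\xi_1,\dots,\xi_n)+\sum_{t=1}^n\EE\langle\gamma_t,y_t\rangle .
\]
\end{lemma}

\begin{proof}
Condition on $\cF_{t-1}$. The function $f(y)=\varphi_t(y)-\varphi_t(0)-\langle\gamma_t,y\rangle$ is convex and nonnegative, and $f(0)=0$. Any $y\in[-1,1]^2$ is $\|y\|_\infty/8$ times a point of $[-8,8]^2$, and the maximum of $f$ on that square is attained at a corner. Hence
\[
f(y)\le\frac{\|y\|_\infty}8\sum_{y'\in\{\pm8\}^2}f(y').
\]
It follows that
\[
\EE[f(y_t)\mid\cF_{t-1}]\le\frac{\bar p}4\sum_{y'\in\{\pm8\}^2}f(y')=\EE_\xi f(\xi_t).
\]
Since $\EE\xi_t=0$, this gives $\EE\varphi_t(y_t)\le\EE\varphi_t(\xi_t)+\EE\langle\gamma_t,y_t\rangle$. Now $\EE\varphi_t(\xi_t)$ equals $\EE\varphi_{t-1}(y_{t-1})$ for $t\ge2$ and $\EE F(\xi_1,\dots,\xi_n)$ for $t=1$. Also $\varphi_n(y_n)=F(y_1,\dots,y_n)$. Summing over $t$ proves the claim.
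\end{proof}

To prove Lemma~\ref{lem:balance}, condition on $\cT$. Let $\cF_t$ be generated by $Y_1,\dots,Y_t$ and the simulations of the first $t$ steps. The scores are fixed, so $Y_t$ is independent of $(\cF_{t-1},u_t,x_t)$.

\paragraph{The calibration errors.} Apply Lemma~\ref{lem:compare} with $F=\Phi$ and $y_t=z_t$. Its hypothesis holds because $\|z_t\|_\infty\le Y_t$ and $\pi_t\le\bar p$. Take $\gamma_t=\EE[\hat\gamma_t\mid\cF_{t-1}]$. Averaging the subgradient inequality over the simulation shows that $\gamma_t$ is a subgradient of $\varphi_t$ at $0$.

The choice of $u_t$ ensures that
\[
\langle\hat\gamma_t,z_t\rangle=Y_tx_t(g_0+g_1u_t)\le0.
\]
Indeed, in the first case of the rule the interval is empty, so $x_t<0\le g_0$. In the second case the entry is covered, so $x_t>0\ge g_0+g_1$. In the third case $u_t\in(0,1)$ and $g_0+g_1u_t=0$.

The function $\Phi$ is $3$-Lipschitz in each scalar coordinate, so each coordinate of $\hat\gamma_t$ has conditional variance at most $9/N^2$. Therefore
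\[
\EE\langle\gamma_t,z_t\rangle\le\EE\|\gamma_t-\hat\gamma_t\|_1\le6/N,
\]
and $\EE[\cN(\m X)+\cN(\m X')]\le\EE\Phi(\xi_1,\dots,\xi_n)+6$.

\paragraph{The martingale terms.} Apply Lemma~\ref{lem:compare} to $y_t=b_0^{-1}(1-Y_t/\pi_t)x_t(1,u_t)$, with $F$ defined like $\Phi$ but with $\|\cdot\|_\diamond$ in place of $\cN$. Since $b_0^{-1}\le\pi_t\le\bar p$, we have $\|y_t\|_\infty\le1$ and $\EE[\|y_t\|_\infty\mid\cF_{t-1}]\le2/b_0\le2\bar p$. Let $\gamma_t$ be the subgradient of least norm. As $\EE[y_t\mid\cF_{t-1}]=0$, the linear terms vanish. Thus
\[
b_0^{-1}\,\EE\big[\|\bz\|_\diamond+\|\bz'\|_\diamond\big]\le\EE F(\xi_1,\dots,\xi_n).
\]

\paragraph{The independent sequence.} Every matrix whose norm appears in $\Phi(\xi_1,\dots,\xi_n)$ or $F(\xi_1,\dots,\xi_n)$ has independent centered entries, bounded by $8$ and with variances at most $64\bar p$. For such a matrix $\m G$, integrating \eqref{eq:bvh} gives $\EE\|\m G\|_\op\le C(\sqrt{\bar pd_2}+\sqrt{\log d_2})$. Also $d_1^{-1/2}\EE|\tot(\m G)|\le8\sqrt{\bar pd_2}$. Adding the bounds proves the lemma. \qed

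\subsection{Proof of Theorem~\ref{thm:main}}

For all matrices $\m V,\m B$,
\begin{equation}\label{eq:schur}
\|\m V\|_\infty\le\|\m V\|_{\max},\qquad\|\m V\circ\m B\|_*\le\|\m V\|_{\max}\|\m B\|_* .
\end{equation}
The first inequality is Cauchy--Schwarz. For the second, it suffices to treat $\m B=ww'^\top$ with unit vectors $w,w'$. If $\m V=\m F\m G^\top$ is an optimal factorization, then $\m V\circ\m B=(\operatorname{diag}(w)\m F)(\operatorname{diag}(w')\m G)^\top$, and both factors have squared Frobenius norm at most $\|\m V\|_{\max}$.

By \eqref{eq:identity},
\[
\m E=\frac{(\m H-\hat{\m H})\circ\m X}{1-q}+\m W,\qquad\text{where}\quad\m W=\frac{\hat{\m H}\circ\m X}{1-q}+\bz,
\]
and likewise for $\m E'$ with a matrix $\m W'$. The definitions of $b$ and $\Lambda$ give
\begin{equation}\label{eq:W}
\|\m W\|_\diamond+\|\m W'\|_\diamond\le b\Lambda .
\end{equation}

Let $\m V$ vanish outside $I\times J$. For every $\m B$,
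\[
\langle\m V,(\m H-\hat{\m H})\circ\m X\rangle=\langle\m V\circ\m B,\m D\circ\m X\rangle+\sum_{e\in\Scal\cap(I\times J)}V_e(h_e-\hat h_e-D_eB_e)X_e .
\]
Use $\|\m D\circ\m X\|_\op\le\Lambda$, $|X_e|\le1$ and \eqref{eq:schur}, and take the infimum over $\m B$. This yields
\begin{equation}\label{eq:master}
|\langle\m V,\m E\rangle|\le\|\m V\|_{\max}\Gamma(I,J)+|\langle\m V,\m W\rangle|.
\end{equation}
The same argument applies to $\m E'$ and $\m W'$.

The indicator matrix of $I\times J$ has max norm at most $1$ and nuclear norm $\sqrt{|I||J|}$. So \eqref{eq:W} and \eqref{eq:master} give (a). For (b), take $\m V=\m 1$ and use $|\tot(\m W)|\le\sqrt{d_1}\|\m W\|_\diamond$.

For (c), the convex function $\ell(\cdot,U_e)$ has slope $\alpha-1$ to the left of $U_e$ and slope $\alpha$ to the right. Hence $x_e$ is a subgradient at $u_e$. This includes the case $u_e=0$, because $U_e\ge0$. Consequently
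\begin{equation}\label{eq:score}
L(\m u)-L(v\m 1+\m V)\le\sum_{e\in\cS^c}x_e(u_e-v-V_e)=\tot(\m E')-v\tot(\m E)-\langle\m V,\m E\rangle .
\end{equation}
By \eqref{eq:W} and \eqref{eq:master}, the first two terms together are at most $2\Gamma+b\Lambda\sqrt{d_1}$. The last is at most $\|\m V\|_{\max}\Gamma+b\Lambda\|\m V\|_*$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

\paragraph{Estimation error.} This step is the standard analysis of nuclear norm penalization \citep{nw}. Let $\bT=\hat{\m A}-\m A$ and $\kappa=\min\psi'>0$. The variables $\widetilde Z_e-\psi(A_e)$ are independent and centered. Their variances and absolute values are at most $1/(q\rho)$. By \eqref{eq:bvh} with $t=4\log d_2\le4\rho d_2$, the event
\[
\mathcal G=\big\{\|\widetilde{\m Z}-\psi(\m A)\|_\op\le\lambda/2\big\}
\]
has probability at least $1-2d_2^{-3}\ge1-1/N$. On $\mathcal G$, optimality in \eqref{eq:Ahat} and $\Psi''\ge\kappa$ give
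\begin{equation}\label{eq:basic}
\frac\kappa2\|\bT\|_{\rm F}^2\le\frac\lambda2\|\bT\|_*+\lambda\big(\|\m A\|_*-\|\hat{\m A}\|_*\big).
\end{equation}

Let $r$ be the number of singular values of $\m A$ above $\sqrt{d_2/\rho}$, and let $s$ be the sum of the others. Then $k(\m A)=r+s\sqrt{\rho/d_2}$. Let $\m A_r$ be the rank-$r$ truncation of $\m A$. Project $\bT$ on the left and on the right onto the orthogonal complements of the column and row spaces of $\m A_r$, and call the result $\bT_2$. Then $\bT_1=\bT-\bT_2$ has rank at most $2r$, and $\|\bT_1\|_{\rm F}\le\|\bT\|_{\rm F}$. Moreover $\|\m A_r+\bT_2\|_*=\|\m A_r\|_*+\|\bT_2\|_*$. The triangle inequality now gives
\[
\|\m A\|_*-\|\hat{\m A}\|_*\le2s+\|\bT_1\|_*-\|\bT_2\|_*\le2s+2\sqrt{2r}\,\|\bT\|_{\rm F}-\|\bT\|_* .
\]
Insert this into \eqref{eq:basic} and use $2\lambda\sqrt{2r}\,y\le\kappa y^2/4+8r\lambda^2/\kappa$. On $\mathcal G$ we obtain
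\begin{equation}\label{eq:est}
\frac\kappa4\|\bT\|_{\rm F}^2+\frac\lambda2\|\bT\|_*\le2\lambda s+\frac{8r\lambda^2}\kappa\le C\,\frac{k(\m A)d_2}\rho .
\end{equation}

\paragraph{The bound on $\Gamma$.} Take $\m B=-\rho^{-1}\max|(1/\psi)'|\,\bT$. Taylor's theorem for $1/\psi$ at $\hat A_e$ gives
\[
|h_e-\hat h_e-D_eB_e|\le C\,\Theta_e^2/\rho .
\]
Given $\cT$, each location lies in $\Scal$ with probability at most $\rho$, and $\EE[\Lambda\mid\cT]\le C\sqrt{\rho d_2}$. Hence
\[
\EE[\Gamma\mid\cT]\le C\big(\sqrt{d_2/\rho}\,\|\bT\|_*+\|\bT\|_{\rm F}^2\big).
\]
On $\mathcal G$ we apply \eqref{eq:est}. Off $\mathcal G$, the choice $\m B=0$ gives $\EE[\Gamma\mid\cT]\le CN$. Since also $b\le C/\rho$,
\[
\EE\Gamma\le C\big(k(\m A)d_2/\rho+1\big),\qquad\EE[b\Lambda]\le C\sqrt{d_2/\rho}.
\]

\paragraph{Conclusion.} Substitute these bounds into Theorem~\ref{thm:main}, with $\m V=0$ in (c), and divide by $N$. This proves the claims for $\Gap$, $\Gap_\square$ and $\Exc$. Let $\kappa_0=1-\psi(\tau)>0$. By Hoeffding's inequality, $|\cS^c|\ge\kappa_0N/2$ with probability at least $1-e^{-\kappa_0^2N/2}$. On this event $|\Cov-(1-\alpha)|\le2\Gap/\kappa_0$, and otherwise it is at most $1$. This proves the claim for $\Cov$. \qed

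\subsection{Proof of Proposition~\ref{prop:delta}}

Divide the rows into $k$ blocks of size at most $2d_1/k$, and form $\lfloor d_2/2\rfloor$ disjoint pairs of columns. Let $\epsilon=c_1\sqrt{k/d_1}$, with $c_1\le\tau$ a small constant. For each block and each pair, draw an independent uniform sign $\omega$. Within that block, set $\m A$ equal to $\epsilon\omega$ in the first column of the pair and to $-\epsilon\omega$ in the second. Set any unpaired column to zero. Rows in the same block coincide, so $\operatorname{rank}(\m A)\le k$.

Fix two paired locations $e,e'$ in one row. Let $\PP_\pm$ be the law of the observed and split data given that their sign is $\pm1$. These laws differ in at most $4d_1/k$ independent Bernoulli variables. The means of these variables are bounded away from $0$ and $1$ and differ by $O(\epsilon)$. By Pinsker's inequality, the total variation distance is at most $Cc_1$.

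Let $\mathcal B_+$ be the event that $e,e'\in\Scal$ and $\hat h_e\ge\hat h_{e'}$. Define $\mathcal B_-$ with the reverse weak inequality. For small $c_1$,
\[
\PP_+(\mathcal B_+)+\PP_-(\mathcal B_-)\ge\PP_+(e,e'\in\Scal)-Cc_1\ge\tfrac12(1-q)^2\psi(-\tau)^2 .
\]
Thus, with probability at least $c$, both locations are in $\Scal$ and $(\hat h_e-\hat h_{e'})(h_e-h_{e'})\le0$. On this event the normalized weights $w,\hat w$ that define $\Delta$ satisfy
\[
|\hat w_e-w_e|+|\hat w_{e'}-w_{e'}|\ge|w_e-w_{e'}|\ge c\epsilon/N .
\]
There are at least $N/3$ disjoint pairs $(e,e')$. So the average of $\EE[\Delta]$ over the signs is at least $c\epsilon$, and some choice of signs attains this bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $a=1-\alpha$, $\beta(x)=x(1-x)$ and $\kappa_0=1-\psi(\tau)$. For $\eta\in[0,1]$, let $F_\eta(x)=x-\eta\beta(x)$, a distribution function on $[0,1]$. We place priors on $(\m M,\m A)$ and count the random seed of the procedure as part of the data.

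Suppose that, given the data, a missing entry $M_e$ has distribution function $F_\eta$. Then
\begin{equation}\label{eq:cond}
\begin{aligned}
\EE[x_e\mid\text{data}]&=u_e-a-\eta\beta(u_e),\\
\EE[\ell(u_e,M_e)-\ell(a,M_e)\mid\text{data}]&=\int_a^{u_e}(F_\eta(x)-a)\,dx .
\end{aligned}
\end{equation}
The integral equals $(u_e-a)^2/2$ for $\eta=0$. In general it is at least $(u_e-a)^2/2-\eta|u_e-a|/4\ge-\eta^2/32$.

\paragraph{A two-point inequality.} Fix a set $G$ of locations and numbers $\eta_e\in[0,\beta(a)]$. With all sums over $G\cap\cS^c$, define
\[
L_0=\Big|\sum(u_e-a)\Big|+\frac12\sum(u_e-a)^2,\qquad L_1=\Big|\sum\big(u_e-a-\eta_e\beta(u_e)\big)\Big| .
\]
For $u\in[0,1]$ we have
\[
\beta(u)\ge\beta(a)-|u-a|\ge\frac{\beta(a)}2-\frac{(u-a)^2}{2\beta(a)}.
\]
The triangle inequality therefore gives $L_0+L_1\ge\frac12\beta(a)\sum\eta_e$.

Let $\PP_0,\PP_1$ be laws of the data under two priors, at total variation distance at most $\kappa_0/2$. Each location is missing with probability at least $\kappa_0$. Integrating against the minimum $\PP_0\wedge\PP_1$ gives
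\begin{equation}\label{eq:two}
\EE_0L_0+\EE_1L_1\ge\frac{\beta(a)\kappa_0}4\sum_{e\in G}\eta_e .
\end{equation}
Suppose that $G$ is the whole matrix, and that the missing entries have conditional distribution functions $F_0$ under prior $0$ and $F_{\eta_e}$ under prior $1$. Then \eqref{eq:cond} and Jensen's inequality give
\begin{equation}\label{eq:jensen}
N\,\EE_0[\Gap+\Exc]\ge\EE_0L_0,\qquad N\,\EE_1[\Gap]\ge\EE_1L_1 .
\end{equation}

\paragraph{The term $(\rho N)^{-1/2}$.} Take $\m A=0$. Let the entries of $\m M$ be i.i.d.\ from $F_0$ under prior $0$ and from $F_\eta$ under prior $1$, where $\eta=c_1/\sqrt{\rho N}$. The $\chi^2$ divergence for one location is $\rho\psi(0)\eta^2/3$. For the whole data set it is at most $e^{c_1^2/3}-1$. So \eqref{eq:two} applies for a small constant $c_1$, and \eqref{eq:jensen} gives
\begin{equation}\label{eq:lb1}
\sup\EE[\Gap+\Exc]\ge c/\sqrt{\rho N}.
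\end{equation}

\paragraph{The term $k_\theta/d_1$.} We perturb the sampling probabilities and the values with the same signs, a device used by \citet{robins}. Let $\boldsymbol\Omega=(\omega_{ij})$ have independent uniform signs. Under both priors set
\[
A_{ij}=\epsilon_i\omega_{ij},\qquad\epsilon_i=\min\Big\{\tau,\frac1{2C_0}\Big\}\cdot\min\Big\{1,\frac{\theta_i}{\sqrt{d_2}}\Big\}.
\]
The $\epsilon_i$ are nonincreasing, so $\sigma_l(\m A)\le\epsilon_l\|\boldsymbol\Omega\|_\op$. By \eqref{eq:bvh} with $t=d_2$, we have $\m A\in\mathcal A_\theta$ with probability at least $1-2d_2e^{-d_2}$.

Given $\boldsymbol\Omega$, draw the entries of $\m M$ independently. Under prior $0$ they are uniform on $[0,1]$. Under prior $1$, $M_e$ has density
\[
1+\frac{c_2\,\omega_e(1-2x)}{\psi(A_e)},\qquad x\in[0,1],
\]
where $c_2\le\psi(-\tau)$ is a small constant.

Under either prior, different locations are independent. Let $r_i=\rho\{\psi(\epsilon_i)+\psi(-\epsilon_i)\}/2$. For $e$ in row $i$, the probability that $e$ is observed with a value in $dx$ is $r_i\,dx$ under both priors, because $\EE\omega_e=0$. Hence $\PP_0=\PP_1$. On the other hand, under prior $1$,
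\[
\PP(e\notin\cS,\ M_e\le x)=(1-r_i)x-\frac{c_2\beta(x)}2\Big(\frac1{\psi(-\epsilon_i)}-\frac1{\psi(\epsilon_i)}\Big).
\]
So a missing entry in row $i$ has conditional distribution function $F_{\eta_e}$, with $c\epsilon_i\le\eta_e\le\beta(a)$ when $c_2$ is small enough.

Since $\rho\le1$, we have $\sum_i\epsilon_i\ge ck_\theta$. Also $\Gap+\Exc\le2$. Thus \eqref{eq:two} and \eqref{eq:jensen} give
\[
\sup\EE[\Gap+\Exc]\ge c\,k_\theta/d_1-4d_2e^{-d_2}.
\]
Average this with \eqref{eq:lb1}. As $(\rho N)^{-1/2}\ge1/d_2$, the exponential term is absorbed for $d_2\ge C$. This proves the first claim.

\paragraph{The term $(\rho d_1)^{-1/2}$.} Take $\m A=0$ and $\eta=c_3/\sqrt{\rho d_1}$, with $c_3$ a small constant. Draw independent uniform bits $\iota_j$, and let column $j$ of $\m M$ be i.i.d.\ from $F_{\iota_j\eta}$. Let $G_j$ be the set of locations in column $j$, and put
\[
Q_j=\Big|\sum_{e\in G_j\cap\cS^c}x_e\Big|+\sum_{e\in G_j\cap\cS^c}\big(\ell(u_e,M_e)-\ell(a,M_e)\big).
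\]
Grouping the columns by the sign of their error sums shows that $\sum_jQ_j\le2N(\Gap_\square+\Exc)$.

Let $\PP_0,\PP_1$ be the laws of the data given $\iota_j=0$ and $\iota_j=1$. They differ only in column $j$, which is independent of the other columns. Their $\chi^2$ divergence is therefore at most $e^{c_3^2/3}-1$. By \eqref{eq:cond} and \eqref{eq:two} with $G=G_j$,
\[
2\,\EE Q_j\ge\EE_0L_0+\EE_1L_1-\frac{d_1\eta^2}{32}\ge d_1\eta\Big(\frac{\beta(a)\kappa_0}4-\frac\eta{32}\Big)\ge c\,d_1\eta .
\]
Summing over $j$ gives $\sup\EE[\Gap_\square+\Exc]\ge c/\sqrt{\rho d_1}$. Together with $\Gap_\square\ge\Gap$ and the first claim, this proves the second. \qed

\section{Extension to small submatrices}\label{app:small}

Under dense sampling, Theorem~\ref{thm:main}(a) is informative when $|I||J|\gg d_2$. A different seminorm reaches much smaller submatrices, although we know of no polynomial-time way to evaluate it. Let $d=d_1+d_2$ and $w(s)=\sqrt{s\log(\mathrm e d/s)}$, and define
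\[
\cN_{\rm loc}(\m X)=\max_{I,J\ne\varnothing}\frac{\|\m X_{I\times J}\|_\op}{w(|I|+|J|)} .
\]

\begin{proposition}
Run Algorithm~\ref{alg} with $\bar p=1$ and $\cN=\cN_{\rm loc}$, so that no estimate of $\m H$ is used. Let $b_1=1+\|\m H\|_{\max}/(1-q)$. There is a random variable $\Lambda_{\rm loc}$, with mean bounded by a universal constant, such that for all nonempty $I,J$,
\[
\frac{\Err(I,J)}{|I||J|}\le b_1\Lambda_{\rm loc}\sqrt{\frac{2\log(\mathrm e d)}{\min\{|I|,|J|\}}},\qquad\text{and}\qquad\Exc\le b_1\Lambda_{\rm loc}\sqrt{\frac2{d_1}} .
\]
\end{proposition}

\begin{proof}
Let $\m G$ have independent centered entries bounded by $8$. There are at most $\binom ds\le\exp(w(s)^2)$ pairs $(I,J)$ with $|I|+|J|=s$, and $w(s)^2\ge s$. Apply \eqref{eq:bvh} to each with $t=y\,w(s)^2$. For $y\ge2$,
\[
\PP\big\{\cN_{\rm loc}(\m G)>8C_0(1+\sqrt y)\big\}\le\sum_{s\ge2}2s\exp(-(y-1)s)\le C\exp(-y).
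\]
So $\EE\cN_{\rm loc}(\m G)\le C$. The seminorm is $1$-Lipschitz in each entry. The argument of Appendix~\ref{app:balance}, with $\cN_{\rm loc}$ in both applications of Lemma~\ref{lem:compare}, therefore bounds the mean of
\[
\Lambda_{\rm loc}=\cN_{\rm loc}(\m X)+\cN_{\rm loc}(\m X')+b_0^{-1}\big(\cN_{\rm loc}(\bz)+\cN_{\rm loc}(\bz')\big)
\]
by a universal constant.

By \eqref{eq:schur}, $\|\m H_{I\times J}\|_*\le\|\m H\|_{\max}\sqrt{|I||J|}$ and $b_0\le b_1$. Hence \eqref{eq:identity} gives
\[
|\tot(\m E_{I\times J})|+|\tot(\m E'_{I\times J})|\le b_1\Lambda_{\rm loc}\,w(|I|+|J|)\sqrt{|I||J|}.
\]
This implies the first bound. The second follows from \eqref{eq:score} with $\m V=0$, since $w(d)=\sqrt d$ and $d/N\le2/d_1$.
\end{proof}

\end{document}
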